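# Learning to Count in a Decentralized Cognitive Radio Network with Adaptive Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawant, Kumar, Hanawal and Darak showed how secondary users (SUs) on $K$ channels can learn their own number $N$ and the number $J$ of coordinated jammers from collisions whose source they cannot identify. Their jammers hop at random while they are being counted. We ask whether the count is still possible when the jammers watch the network and try to falsify it. We show that it is, and we determine the optimal time up to a constant factor. In the parameter range of that work, the time is of order $K^3$. For unrestricted $N\le K$, it stays of order $K^3$ up to $K/2-\sqrt K$ jammers, rises to $K^4$ at $K/2$, and remains $K^4$ up to any fixed fraction of the band below one. The lower bounds hold for all distributed algorithms.

## 1 Introduction

Distributed channel allocation usually starts by estimating the number of users. When jammers are present, Sawant et al. [1] estimate both $N$ and $J$, since both enter the choice of the hopping set. Their coordinated jammers attack $J$ distinct channels in every slot. If all SUs hop uniformly, the collision probability on an idle channel is $1-f(N,J)/K$, where

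$$f(N,J)=(K-J)\lambda^{N-1},\qquad \lambda=1-1/K. \tag{1}$$

To separate the two unknowns, their algorithm CNJ first makes the SUs orthogonal and then counts the remaining collisions. It needs about $K^2$ slots. However, the orthogonal SUs move predictably, so jammers that follow or avoid them can shift the estimate.

Can the SUs count jammers that do not want to be counted? One might expect not, because a jammer can imitate an SU. But a real SU is sometimes jammed, while two coordinated jammers never meet. We show that this difference suffices for an exact count.

Let $\bar J$ be a known bound on $J$, let $\theta$ be a lower bound on the idle probabilities, and let $\delta\le 1/K$ be the error probability. Our contributions are as follows.

- For $2\le\bar J\le\alpha K$, with $\alpha<1$ fixed, the optimal counting time is
$$\Theta\!\left(\Big(K^3+\frac{K^4}{g^2}\Big)\frac{\ln(1/\delta)}{\theta}\right),\qquad g=1+\max(0,K-2\bar J). \tag{2}$$
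- Under the conditions $J<N$ and $J\le K/2$ used in the analysis of [1], it is $\Theta(K^3\theta^{-1}\ln(1/\delta))$.
- Equation (1), treated as non-invertible in [1], is injective on integers with $1\le J<K$. Inverting it directly can take $K^6$ slots, which our algorithms avoid.

Section 2 gives the model and the basic measurement. Sections 3 and 4 treat $\bar J\le K/2$ and $\bar J>K/2$. Section 5 concludes.

**Related Work:** Counting by random hopping comes from Musical Chairs [2]. Boursier and Perchet [3] average collision rates channel by channel, which protects the count against one deviating player. They note that several deviators can mislead it. Our measurement uses the same invariance of a sum over channels.

Mahesh et al. [4] show that the algorithms of [1] fail against other attacks. Their own algorithms estimate $N$ when collisions are distinguishable, and assume that $N$ is known otherwise. Gilbert, Newport and Zheng [5] use radio resource testing to estimate network size and bound the number of fake identities. Their nodes exchange messages, and their estimates are approximate. We know of no earlier exact count, or matching lower bound, for several adaptive jammers and indistinguishable collisions.

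We also borrow communication through collisions [6], averaging by phase modulation [7], and reconstruction from noisy subset sums [8].

## 2 Network Model

There are $K\ge12$ channels. Channel $k$ is idle with unknown probability $\mu_k\ge\theta$, independently across channels and slots. (In [1], $\theta$ bounds only the average idle probability.)

The $N$ SUs, $1\le N\le K$, are anonymous and start together. They run the same algorithm with private coins, and know $K,\theta,\delta$ and $\bar J\ge2$. In every slot each SU selects a channel and learns whether it is idle. If it is, the SU transmits and receives one collision bit. This bit is $1$ exactly when another SU or a jammer selected the same channel.

The jammers select exactly $J$ distinct channels in every slot, where $1\le J\le\bar J$. They know the algorithm, all parameters and the entire past, including the SUs' past coins. They do not know the coins or the channel states of the current slot.

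Fix $\delta\le1/K$. Let $T^*$ be the least $T$ for which some algorithm makes all SUs output $(N,J)$ after $T$ slots with probability at least $1-\delta$, for all admissible parameters and attacks. Define $T^*_<$ in the same way under the promise $J<N$.

| Notation | Definition |
|---|---|
| $b=K-J$ | Number of channels not attacked in a slot |
| $S=N+J$ | Number of SUs and jammers together |
| $q^u$ | Hopping distribution of SU $u$ |
| $z_k$ | Fraction of a round in which $k$ is not attacked |
| $w^u_k=\prod_{v\ne u}(1-q^v_k)$ | Probability that no other SU selects $k$ |

A *round* consists of $n$ slots in which each SU $u$ samples independently from a distribution $q^u$ fixed at the start of the round. The SU keeps a bit $m_k$ for each channel. The bit starts at $0$ and is overwritten by the collision bit whenever the SU transmits on $k$. Write $m_k(t)$ for its value after $t$ slots. For a set $X$ of channels, put

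$$Y_u(X)=\frac1n\sum_{t=0}^{n-1}\sum_{k\in X}(1-m_k(t)),\qquad V_u(X)=\sum_{k\in X}z_kw^u_k .$$

The SU computes $Y_u$ as an estimate of $V_u$. The jammers control $z\in[0,1]^K$, subject to $\sum_kz_k=b$. All statements about a round are conditional on the history before it.

**Lemma 1.** *If $q^u_k\mu_k\ge\tau$ for all $k\in X$, then*
$$E\,(Y_u(X)-V_u(X))^2\le\frac{4S}{n\tau}+\frac{2K^2}{(n\tau)^2}.$$
*If all SUs hop uniformly, $X=[K]$ and $\tau=\theta/K$, then also*
$$E\Big(\sum_u(Y_u-V_u)\Big)^2\le\frac{16NS}{n\tau}+\frac{2N^2K^2}{(n\tau)^2}.$$

**Proof:** In slot $t$, condition on the past and on the jammers' selection. Let $c_k(t)$ be the probability that a jammer or another SU selects $k$. Then $\sum_kc_k(t)\le S$, and the time average of $1-c_k(t)$ is $z_kw_k^u$. With $\tau_k=q_k^u\mu_k$, the conditional mean of $m_k(t)-m_k(t-1)$ is $\tau_k(c_k(t)-m_k(t-1))$.

Put $Z_u(t)=\sum_{k\in X}(m_k(t)-m_k(t-1))/\tau_k$. Let $M_u$ be the sum over $t$ of $Z_u(t)$ minus its conditional mean. Telescoping gives

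$$n(Y_u-V_u)=\sum_{k\in X}m_k(n)/\tau_k-M_u. \tag{3}$$

The first term on the right lies in $[0,K/\tau]$. Since $EM_u=0$, it follows that
$$E\sum_t\sum_{k\in X}m_k(t-1)\le nS. \tag{4}$$
At most one bit changes in a slot, and bit $k$ changes with probability at most $\tau_k(c_k(t)+m_k(t-1))$. Hence $EM_u^2\le2nS/\tau$, and (3) gives the first claim.

For the second claim, let $e_k$ indicate that $k$ is idle, let $I_u$ be the channel selected by $u$, and let $n_k$ count the SUs on $k$. Put $O_k=n_k$ if $k$ is attacked or $n_k\ge2$, and $O_k=0$ otherwise. Then $\sum_uZ_u(t)=P-Q$, where
$$P=\sum_ke_kO_k/\tau_k,\qquad Q=\sum_ue_{I_u}m^u_{I_u}(t-1)/\tau_{I_u}.$$

For $l\ne k$, $O_k$ is nondecreasing in $n_k$, while $E[O_l\mid n_k]$ is nonincreasing. So the terms of $P$ have nonpositive covariances. On attacked channels $EO_k^2\le2N/K$. On the others $EO_k^2\le2E[n_k(n_k-1)]\le2N^2/K^2$. Thus $\operatorname{Var}P\le2NS/\tau$.

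Given $e$, the terms of $Q$ are independent. The law of total variance gives
$$\operatorname{Var}Q\le\sum_{u,k}\frac{Km^u_k}{\mu_k}+\sum_k\frac{(\sum_um^u_k)^2}{\mu_k}\le\frac2\tau\sum_{u,k}m_k^u .$$
Summing over $t$ and using (4) yields $E(\sum_uM_u)^2\le8nNS/\tau$. Now apply (3). ∎

For $\varepsilon\le1$, a *round of accuracy $\varepsilon$* has $\lceil CK/(\tau\varepsilon^2)\rceil$ slots, where $C\ge 1$ is a large constant. As $S\le2K$, Lemma 1 gives
$$\Pr(|Y_u(X)-V_u(X)|>\varepsilon)\le10/C. \tag{5}$$
The round is *accurate* for $u$ if all measurements that $u$ takes in it have error at most $\varepsilon$.

Two kinds of round recur.

- In a *uniform round*, all SUs hop uniformly and $X=[K]$. Then $V_u=f(N,J)$ under every attack.
- In an *activity round*, SU $v$ hops uniformly with probability $r_v$, its activity, and otherwise parks on channel 1. We take $X=\{2,\dots,K\}$, so that
$$V_u=(b-z_1)\prod_{v\ne u}(1-r_v/K). \tag{6}$$
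Here $\tau=r_{\min}\theta/K$, where $r_{\min}$ is the least activity allowed in the round.

## 3 Jammers on at Most Half of the Channels

In this section $\bar J\le K/2$. The main difficulty is to tell $(N,J)$ from $(N+1,J-1)$. When $N$ is large, one SU cannot do this in $K^3$ slots of uniform hopping, so the SUs pool their measurements. By (6), the jammers can distort a sum of activities by only a constant.

### 3.1 SU Algorithm: CPM

Algorithm CPM (Counting by Pooled Measurements) repeats the following run $O(\ln(K/\delta))$ times and outputs the most frequent answer. Put $A=10^4$. If a quantity below is undefined, the SU still takes part in all rounds and answers arbitrarily.

1. **Parking.** Run an activity round of accuracy $1/8$ with all activities $1/(8K)$. Given the result $y$, list the admissible pairs $(N',J')$ with $y-\frac18\le K-J'\le y+\frac54$.

2. **Hopping.** Run a uniform round of accuracy $\varepsilon=g/(12K)$, or $\varepsilon=1/12$ under the promise $J<N$. Keep the pairs whose $f$ is within $\varepsilon$ of the result.

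3. **Pooling.** Run a uniform round of $\lceil CK^3/\theta\rceil$ slots, with result $x_u$. Then, for each power of two $\omega\in[A/2,2AK]$ and each $\phi\in\{\pm\cos,\pm\sin\}$, run an activity round of accuracy $1/10$ with $r_u=\frac12+\frac14\phi(\omega x_u)$. From the results $Y^\phi$ form
$$\Phi(\omega)=2K\ln\frac{Y^{-\cos}}{Y^{\cos}}+2K\,\mathrm i\ln\frac{Y^{-\sin}}{Y^{\sin}}.$$

4. **Decision.** Take any listed pair $(N',J')$. Let $\omega$ be the least power of two that is at least $AK/\sqrt{N'(N'+J')}$. Using the principal argument, put
$$\hat x=x_u+\omega^{-1}\arg\big(\Phi(\omega)e^{-\mathrm i\omega x_u}\big).$$
Answer with the listed pair whose $f$ is closest to $\hat x$.

### 3.2 Jammer Algorithm

We compare a network $\mathcal A$ with parameters $(N,J)$ and a network $\mathcal B$ with parameters $(N+d,J-1)$. All idle probabilities equal $\theta$. The SUs of $\mathcal A$, and the first $N$ SUs of $\mathcal B$, are called *observers*. Their joint *view* consists of their past coins and feedback.

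For each history $H$ of $\mathcal B$, we will specify the move of its jammers. Let $G$ be the set of channels then selected by those jammers or by the $d$ extra SUs. We will also specify a random $J$-set $G'$, depending on $H$, that imitates $G$.

In each slot, the jammers of $\mathcal A$ sample $H$ from its conditional law in $\mathcal B$ given the current view. They then attack the corresponding set $G'$.

### 3.3 Analysis of CPM

**Lemma 2.** *The map $f$ is injective on $N\ge1$, $1\le J<K$. Suppose that $\bar J\le K/2$, and that two distinct admissible pairs have jammer counts within $1$ and values of $f$ within $1/6$. Then they have the form $(N,J)$, $(N+d,J-1)$ with $d\in\{1,2\}$. Their values differ by at least $(J-1)/(eK)$ if $d=1$, and by at least $g/(eK)$ if $d=2$.*

**Proof:** If $f(N,J)=f(N+d,J')$ with $d\ge1$, then $(K-J)K^d=(K-J')(K-1)^d$. So $K$ divides $K-J'$, which is impossible. This proves injectivity.

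For $N\le K$ we have $\lambda^{N-1}\ge1/e$. Adding one SU therefore lowers $f$ by at least $1/(2e)>1/6$, so the jammer counts differ. Next,
$$f(N+d,J-1)-f(N,J)=\lambda^{N-1}\big[(K-J+1)\lambda^d-(K-J)\big]. \tag{7}$$
The bracket is at least $1$ for $d\le0$. It equals $(J-1)/K$ for $d=1$, and $-(K-2J+1)/K-(J-1)/K^2$ for $d=2$. For $d\ge3$ the difference falls by at least another $1/(2e)$. ∎

**Lemma 3.** *For a sufficiently large absolute constant $C$, each SU answers correctly in each run with probability at least $3/4$, conditional on the past.*

**Proof:** Fix an SU $u$. Write $f=f(N,J)$, $\xi_v=x_v-f$ and $\omega_0=5AK/\sqrt{NS}$. Lemma 1 gives
$$E\sum_v\xi_v^2\le\frac{6NS}{CK^2},\qquad E\Big(\sum_v\xi_v\Big)^2\le\frac{18NS}{CK^2}.$$
So, except with probability $600A^2/C$,
$$\omega_0^2\sum_v\xi_v^2\le1,\qquad \omega_0\Big|\sum_v\xi_v\Big|\le1. \tag{8}$$
The frequency $\omega$ used by $u$ is determined after Step 2. By (5), the rounds of Steps 1 and 2 and the four rounds for this $\omega$ are accurate for $u$, except with probability $60/C$. Assume all these events.

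*The list.* In Step 1, (6) lies in $[b-9/8,b]$, so the true pair is listed. The window has length less than $2$, so every listed $J'$ is within $1$ of $J$. The true pair survives Step 2, and every other survivor is related to it as in Lemma 2. Without the promise, $d=2$ is excluded because $2\varepsilon<g/(eK)$.

In all cases $N'(N'+J')/(NS)\in[2/9,9/2]$. Hence
$$AK/(3\sqrt{NS})\le\omega\le\omega_0 .$$

*The pooled sum.* We claim that $K\ln(Y^{-\cos}/Y^{\cos})$ is within $5$ of $\frac12\sum_{v\ne u}\cos(\omega x_v)$. By (6), there are three sources of error.

- The factors $b-z_1$ contribute at most $K/(b-1)\le2.4$.
- Linearizing the products contributes at most $1$, since $-K\ln(1-r/K)-r\in[0,1/K]$ for $r\in[0,1]$.
- Each of the two measurements contributes at most $0.8$, since $V_u\ge(b-1)/e\ge K/8+1/10$.

The same holds for the sine. Restoring the term $v=u$, we obtain $|\Phi-\sum_ve^{\mathrm i\omega x_v}|\le11\sqrt2$. By (8) and the inequality $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$,
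$$|\Phi-Ne^{\mathrm i\omega f}|\le20 .$$

*The decision.* By (8), $|\omega\xi_u|\le1$. If $N\ge40$, then $\Phi$ has argument $\omega f+\vartheta$ with $|\vartheta|\le40/N\le1$. In that case $\omega(\hat x-f)=\vartheta$. If $N<40$, then $\omega|\hat x-f|\le1+\pi\le200/N$. In both cases,
$$|\hat x-f|\le\frac{200}{N\omega}\le\frac{0.06}{K}\sqrt{S/N}.$$

A competitor with $d=1$ is at distance at least $\min(J,J')/(eK)\ge J/(2eK)$ from $f$. Since $S/N\le2J^2$, the error is less than half this distance. A competitor with $d=2$ occurs only under the promise. Then $S/N<2$, and the error is less than half of $1/(eK)$. So the true pair is chosen. ∎

**Lemma 4.** *In Section 3.2, suppose that for every $H$ and every selection by the observers, the Kullback–Leibler divergence of their feedback under $G'$ from their feedback under $G$ is at most $\kappa$. Then an algorithm that is correct in both networks needs at least $\ln(1/(4\delta))/\kappa$ slots.*

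**Proof:** Given the view, the law of the next coins and feedback is a mixture over $H$, with the same weights in both networks. By joint convexity, the divergence in one slot is at most $\kappa$. By the chain rule, the divergence between the views after $T$ slots is at most $T\kappa$.

The Bretagnolle–Huber inequality [9] states that $P(E^c)+Q(E)\ge\frac12e^{-D(P\|Q)}$ for every event $E$. Let $E$ be the event that the first observer outputs $(N,J)$. This gives $2\delta\ge\frac12e^{-T\kappa}$. ∎

**Lemma 5.** *Lemma 4 applies in the following two cases.*

*(a) The networks are $(3,2)$ and $(4,1)$, and $\kappa=70\theta/K^3$.*

*(b) The networks are $(1,J)$ and $(3,J-1)$, and $\kappa=86\theta g^2/K^4$. Here $J=\min(\bar J,\lfloor K/2\rfloor)$ and $K/3\le\bar J<K$.*

**Proof:** (a) Given $H$, let $q$ be the law of the extra SU's selection $c$. The set $D=\{k:q_k\le2/K\}$ has size $L\ge K/2$. The jammer of $\mathcal B$ selects a uniform element of $D$. To form $G'$, sample $c$ from $q$ and add a uniform element of $D\setminus\{c\}$.

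Condition on $c$ and on the channel states. If $c\notin D$, the two laws agree. Otherwise, let $j\le3$ be the number of idle channels of $D\setminus\{c\}$ selected by observers. The feedback depends only on which of these channels, if any, is hit. Each is hit with probability $1/(L-1)$ under $G'$ and $1/L$ under $G$. The divergence is at most the chi-square divergence, which equals
$$\frac{j}{(L-1)^2(L-j)}.$$
Now use $Ej\le3\theta$, $L-1\ge5K/12$ and $L-j\ge K/4$.

(b) Put $b'=K-J+1$, so that $K/2+1\le b'\le3K/4$. Given $H$, let $q^1,q^2$ be the laws of the extra SUs' selections. Put $h_k=q^1_k+q^2_k-q^1_kq^2_k$.

Every vector in $[0,1]^K$ with integer sum is the vector of inclusion probabilities of a random set of that size. So the jammers of $\mathcal B$ can leave the channels unattacked with any probabilities $z_k$ that sum to $b'$. Then
$$s_k:=\Pr(k\notin G)=z_k(1-h_k),\qquad\sum_ks_k=b'-\langle z,h\rangle .$$
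Likewise, $s'_k=\Pr(k\notin G')$ can be any vector in $[0,1]^K$ with sum $b'-1$. With one observer, only these marginals matter.

Let $F$ consist of the $b'$ channels with the largest values of $a_k=q^1_k+q^2_k$, and put $\nu=\sum_Fa_k\le2$. Since $b'-1\ge K-b'$, we have $\nu-\max_k a_k\ge2-\nu$. Thus $\nu\ge1$ and $\max_k a_k\le2\nu-2$. From $h_k\ge a_k-a_k^2/4$ we get
$$\sum_Fh_k\ge\nu-\frac{\nu(\nu-1)}2=1+\frac{(\nu-1)(2-\nu)}2\ge1 .$$

Suppose first that the constant vector $z\equiv b'/K$ has $\langle z,h\rangle\le1$. Then some convex combination $z$ of this vector and $\mathbf 1_F$ has $\langle z,h\rangle=1$. Use this $z$ and take $s'=s$. The divergence is zero.

Otherwise use $z\equiv b'/K$. Since $\sum_kh_k\le2$, the excess $\Delta=\langle z,h\rangle-1$ satisfies
$$0<\Delta\le(K-2J+2)/K\le\min(3g/K,\,1/2).$$
At least $K-3\ge3K/4$ channels have $h_k\le1/2$, and on them $s_k\in[1/4,3/4]$. Obtain $s'$ from $s$ by spreading $\Delta$ equally over these channels. Each receives at most $\min(4g/K^2,1/18)$, so $s'$ is feasible. The chi-square bound gives divergence at most $\theta\cdot\frac{16}3(4g/K^2)^2\le86\theta g^2/K^4$. ∎

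**Theorem 1.** *For $2\le\bar J\le K/2$, with absolute implied constants,*
$$T^*=\Theta\!\left(\Big(K^3+\frac{K^4}{g^2}\Big)\frac{\ln(1/\delta)}\theta\right),\qquad T^*_<=\Theta\!\left(\frac{K^3\ln(1/\delta)}\theta\right).$$

The term $K^3$ is the cost of exposing a jammer that poses as one SU. The term $K^4/g^2$ is the cost of exposing a jammer that poses as two.

**Proof:** Steps 1 and 3 take $O(K^3/\theta)$ slots. Step 2 takes $O(K^4/(g^2\theta))$ slots, or $O(K^2/\theta)$ under the promise. By Lemma 3, Azuma's inequality and a union bound over the SUs, $O(\ln(K/\delta))=O(\ln(1/\delta))$ runs suffice.

The lower bounds follow from Lemmas 4 and 5, since $\delta\le1/12$. Both networks in case (a) satisfy the promise. If $\bar J<K/3$, then $K^4/g^2\le9K^2$, so case (b) is not needed. ∎

## 4 Jammers on More than Half of the Channels

Now let $K/2<\bar J\le\alpha K$, put $\beta=1-\alpha$, and assume $\beta K\ge2$. Constants in this section may depend on $\alpha$.

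Uniform hopping can now be very slow. If $K\equiv2\pmod3$, $J=(2K+2)/3$ and $d=3$, the bracket in (7) equals $(2K-1)/(3K^3)$. The two collision probabilities then differ by less than $K^{-3}$ and are bounded away from $0$ and $1$. When everyone hops uniformly, an SU needs $\Omega(K^6)$ slots to tell them apart.

We remove such coincidences by letting two SUs favor opposite halves of the band. Their combined effect is equal on the two halves, so the jammers cannot exploit it. Yet it differs slightly from the effect of two uniform SUs.

### 4.1 SU Algorithm: CLH

In Algorithm CLH (Counting by Labelled Hopping), each SU draws a uniform label from $[M]$, where $M=\lceil K^2/\delta\rceil$. Let $R$ be the set of labels drawn.

A *hypothesis* of SU $u$ is a pair $(R',b')$, where $R'\subseteq[M]$ contains the label of $u$, $|R'|\le K$, and $b'$ is an integer in $[K-\bar J,K-1]$. Two fixed public tables prescribe the distribution used by each label in each round. So $u$ can compute the value $w'_k$ that $w^u_k$ would have under $R'$.

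1. **Coarse phase.** Run $\ell_1$ activity rounds of accuracy $1/3$. The first table gives label $v$ a sign $\sigma_v=\pm1$ in each round, and its activity is $(3+\sigma_v)/4$. A hypothesis passes a round if $|Y_u/w'_2-b'|\le2$.

2. **Fine phase.** Split the channels into sets $X_1,X_{-1}$ of size $\lfloor K/2\rfloor$ and a remainder $X_0$. Run $\ell_2$ rounds of accuracy $\varepsilon=\beta/(1400K)$, with $\tau=\theta/(2K)$. The second table gives label $v$ a value $\sigma_v\in\{-1,0,1\}$ in each round, and $q^v_k=(1+\sigma_vs/2)/K$ for $k\in X_s$. Write $w'(s)$ for the common value of $w'_k$ on $X_s$. A hypothesis passes a round if
$$\Big|\sum_sY_u(X_s)/w'(s)-b'\Big|\le15\varepsilon .$$

3. **Decision.** Find a hypothesis that fails at most a fraction $\eta$ of the rounds in each phase. Output $(|R'|,K-b')$.

Here $\Lambda=\lceil132/\beta\rceil$, $m_0=16(\Lambda+1)^2$ and $\eta=3^{-m_0}/4$.

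### 4.2 Jammer Algorithm

For the lower bound, the jammers use the attack of Section 3.2 with $J=\lfloor K/2\rfloor$, as in Lemma 5(b). The upper bound holds against every attack, even though the jammers know the tables and the labels.

### 4.3 Analysis of CLH

**Lemma 6.** *For sufficiently large $c=c(\alpha)$, there are tables with $\ell_1=\lceil cK\ln M\rceil$ and $\ell_2=\lceil c\ln M\rceil$ that have the following properties.*

*(a) Let $R,R'$ have size at most $K$, with $|R\triangle R'|>m_0$. Then*
$$W=\sum_{v\in R\setminus R'}\sigma_v-\sum_{v\in R'\setminus R}\sigma_v$$
*lies in any given interval of length $\Lambda$ in at most half of the coarse rounds.*

*(b) Every assignment of values to at most $m_0$ labels occurs in more than a fraction $2\eta$ of the fine rounds.*

**Proof:** Fill the tables independently and uniformly. A sum of $m$ independent signs takes any one value with probability at most $m^{-1/2}$. So in (a), $W$ lies in the interval with probability at most $1/4$ in each round. By Hoeffding's inequality, (a) fails with probability at most $(M+1)^{2K}(4K+1)^2e^{-\ell_1/8}$.

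In (b), each assignment has probability at least $4\eta$ in each round. So (b) fails with probability at most $(3M+1)^{m_0}e^{-8\eta^2\ell_2}$. Both bounds are below $1/2$ for large $c$. ∎

**Lemma 7.** *Suppose that the labels are distinct, and that at most a fraction $\eta$ of the rounds in each phase are inaccurate for $u$. Then $u$ outputs $(N,J)$.*

**Proof:** In coarse rounds, $w^u_2$ and $w'_2$ lie in $[1/e,1]$. In fine rounds, $w'_k\ge(1-3/(2K))^{K-1}\ge1/5$. By (6) and $\sum_kz_k=b$, the true hypothesis passes every accurate round. So Step 3 finds some hypothesis $(R',b')$. In each phase, at least a fraction $1-2\eta$ of the rounds are both accurate and passed by it. Call these rounds *good*.

In a good coarse round, the ratio $\rho=w^u_2/w'_2\in[1/e,e]$ satisfies $|(b-z_1)\rho-b'|\le3$. Hence $|b\rho-b'|\le6$. So $\ln\rho$ lies in an interval of length at most $12e/b\le33/(\beta K)$ that does not depend on the round. On the other hand, $\ln\rho$ is a constant minus $\gamma W$, where
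$$\gamma=\tfrac12\ln\frac{1-1/(2K)}{1-1/K}\ge\frac1{4K}.$$
Thus $W$ lies in one interval of length $\Lambda$ in more than half of the rounds. Lemma 6(a) gives $|R\triangle R'|\le m_0$.

By Lemma 6(b), every assignment of values to $R\triangle R'$ now occurs in a good fine round. In such a round,
$$\Big|\sum_kz_kw^u_k/w'_k-b'\Big|\le30\varepsilon, \tag{9}$$
and the labels in $R\cap R'$ cancel from the ratios. Put $d=|R|-|R'|$. The all-zero assignment gives
$$|b\lambda^d-b'|\le30\varepsilon<1/K. \tag{10}$$

If $d=1$, then (10) is impossible, because $b\lambda$ is at distance at least $1/K$ from every integer. If $d=-1$, then $|b/\lambda-b'|\ge|b-b'\lambda|\ge1/K$, which again contradicts (10).

If $|d|\ge2$, one of $R\setminus R'$ and $R'\setminus R$ contains two labels. Assign them $1$ and $-1$, and assign $0$ to the rest. On $X_s$ their two factors have product $\lambda^2-s^2/(4K^2)$. So $w^u_k/w'_k$ equals $\lambda^d$ on $X_0$. On all other channels it has the single value
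$$\lambda^d\big(1-1/(4K^2\lambda^2)\big)^{\pm1},$$
where the sign depends on which set contains the two labels. Those channels carry $z$-mass at least $b-1$. The sum in (9) therefore differs from $b\lambda^d$ by at least
$$\frac{b-1}{4eK^2}\ge\frac{\beta}{8eK}>60\varepsilon .$$
This contradicts (9) and (10).

Hence $d=0$, and (10) gives $b'=b$. ∎

**Theorem 2.** *Fix $\alpha<1$. For $K\ge\max(12,2/(1-\alpha))$ and $K/2<\bar J\le\alpha K$,*
$$T^*=\Theta_\alpha\big(K^4\theta^{-1}\ln(1/\delta)\big).$$

Together with Theorem 1, this proves (2).

**Proof:** The labels are distinct except with probability $\delta/2$. Take $C=60/\eta$. By (5), each round is inaccurate for a given SU with conditional probability at most $\eta/2$. By Azuma's inequality, for large $c$ the accuracy condition of Lemma 7 holds for all SUs except with probability $\delta/2$.

A coarse round takes $O_\alpha(K^2/\theta)$ slots and a fine round takes $O_\alpha(K^4/\theta)$ slots. Since $\ln M=O(\ln(1/\delta))$, the upper bound follows. The lower bound follows from Lemmas 4 and 5(b), with $g=1$. ∎

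**Discussion:** Three assumptions of the model are needed for any exact count. If jammers could overlap or switch off, $J$ jammers could imitate one. If a channel were always busy, a jammer could hide on it. If $J=0$ were allowed, a single jammer running the SU algorithm could not be told from an SU.

The exponents also depend on the rule, taken from [1], that an SU selects a channel in every slot and transmits if it is idle. Suppose instead that SUs may skip slots. The first bound of Lemma 1 still holds, and skipping with probability $1/2$ measures $b(1-1/(2K))^{N-1}$. The ratio of this quantity to $f$ is $(1+1/(2K-2))^{N-1}$. Both quantities are at least $\beta K/e$, so measuring them to a small constant accuracy determines $N$, and then $b$. Counting then takes $O_\alpha(K^2\theta^{-1}\ln(1/\delta))$ slots. The option of silence thus saves a factor of order at least $K$ below half of the band and $K^2$ above it, and parking on a reserved channel cannot replace it.

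## 5 Conclusions and Future Directions

Anonymous SUs can count themselves and their coordinated jammers exactly, however the jammers adapt. The optimal time has order $K^3$ in the range studied in [1]. For unrestricted $N$, it changes to $K^4$ within a window of width about $\sqrt K$ below half of the band.

Our results concern counting time, and we make no claim about regret after the count. CLH uses exhaustive search and has very large constants, so an efficient version would be useful. When $K-\bar J=o(K)$, counting remains possible by Lemmas 1 and 2, but its optimal time is open.

## References

[1] S. Sawant, R. Kumar, M. K. Hanawal and S. J. Darak, "Learning to coordinate in a decentralized cognitive radio network in presence of jammers," arXiv:1803.06810, 2018.

[2] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits – a musical chairs approach," ICML, 2016.

[3] E. Boursier and V. Perchet, "Selfish robustness and equilibria in multi-player bandits," COLT, 2020.

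[4] S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh, "Multi-player bandits robust to adversarial collisions," arXiv:2211.07817, 2022.

[5] S. Gilbert, C. Newport and C. Zheng, "Who are you? Secure identities in ad hoc networks," DISC, 2014.

[6] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[7] C. Tepedelenlioğlu and A. B. Narasimhamurthy, "Universal distributed estimation over multiple access channels with constant modulus signaling," IEEE Trans. Signal Processing, 2010.

[8] I. Dinur and K. Nissim, "Revealing information while preserving privacy," PODS, 2003.

[9] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020, Theorem 14.2.
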